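# DERIVATIVES OF SOLUTIONS TO PARAMETRIC SEMI-INFINITE PROGRAMMING PROBLEMS: A SHARP BOUND ON THE INDEX DIMENSION

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex optimization, semi-infinite programming, parametric problems, extended formulations, spectrahedral shadows

**Abstract.** Kostyukova and Tchemisova showed that the derivative of the solution to a parametric convex semi-infinite problem solves a minimax problem with quadratic data, provided that the active indices are differentiable too. We determine how much of this structure survives without that proviso. We assume smooth data, bounded feasible sets, the Slater condition, a positive definite objective Hessian, finitely many active indices of finite contact order, and Lipschitz stability at the nominal parameter. If the index set lies in $\mathbb R^p$, then the convex problem that yields the derivative for all linear tilts of the objective is, with auxiliary variables, a linear semi-infinite problem with a semialgebraic index set of dimension at most $p$. For $p=1$ it is therefore a semidefinite program. For every $p\ge2$ we construct a problem with polynomial data for which index dimension $p-1$ does not suffice, even if linear matrix inequalities are added.

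## 1. Introduction

Sensitivity analysis replaces a family of optimization problems by one auxiliary problem, whose solution is the derivative of the optimal solution. This is useful when the auxiliary problem is simpler than the original one. What is known about its form falls into three groups.

A. **Finitely many constraints.** Under standard regularity and second-order conditions, the auxiliary problem has quadratic data [2; 3].

B. **Semi-infinite programming (SIP) with regular active indices.** The quadratic structure persists under quadratic growth in the lower level problem [2]. For polyhedral index sets, Kostyukova and Tchemisova [1] dispense with this growth condition. They assume instead that the solution and the active indices have finite derivatives.

C. **SIP with degenerate active indices.** Second-order analysis then involves an extra curvature term, defined by limits [4; 5].

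We consider the problems
$$
(\mathrm{SIP}_c(\varepsilon)):\qquad \min_{x\in\mathbb R^n}\ f_*(x,\varepsilon)+\varepsilon c^\top x\quad\text{s.t.}\quad f(x,t,\varepsilon)\le0\quad\forall t\in T,
$$
where $T\subset\mathbb R^p$ is a compact polyhedron. The *tilt* $c\in\mathbb R^n$ does not affect the unperturbed problem. In groups A and B it only adds a linear term to the objective of the auxiliary problem. Requiring the same in general determines the auxiliary problem uniquely, and we call it the *derivative problem*.

Our aim is to find out how simple the derivative problem must be when nothing is assumed about the motion of the active indices. In the setting of [1], it is a second-order cone program for every $p$ (Proposition 5.1). Under Assumptions 2.1–2.3 below, we prove the following.

- The derivative problem can always be written as a linear SIP problem of index dimension at most $p$ (Theorem 3.1).
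- The derivative can be the metric projection onto any nonempty set defined by a linear semi-infinite inequality with polynomial coefficients on $\mathbb R^p$ (Theorem 3.2).
- For $p\ge2$, the cone of nonnegative polynomials of degree at most 8 in $p$ variables has no extended formulation of index dimension $p-1$, even with linear matrix inequalities (Theorem 3.3).

Thus the bound $p$ is sharp, and a semidefinite description of the derivative is guaranteed exactly when $p=1$.

## 2. Problem Statement, Notation, and Assumptions

Throughout, $p\ge1$, the functions $f_*$ and $f$ are $C^\infty$ and convex in $x$, and limits are taken as $\varepsilon\downarrow0$. We write $X(\varepsilon)$ for the feasible set and $x_c(\varepsilon)$ for a solution to $(\mathrm{SIP}_c(\varepsilon))$.

**Assumption 2.1.** *There is $\bar x$ with $f(\bar x,t,0)<0$ for all $t\in T$. The sets $X(\varepsilon)$ are nonempty and uniformly bounded for small $|\varepsilon|$.*

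**Assumption 2.2.** *The unperturbed problem has a solution $x^0$ with $\nabla^2_{xx}f_*(x^0,0)\succ0$. Its active index set $T_a=\{t_j^0,\ j\in J^0\}$ is finite and nonempty, and for some $\gamma>0$ and $\nu\in\mathbb N$*
$$
f(x^0,t,0)\le-\gamma\operatorname{dist}(t,T_a)^\nu\quad\forall t\in T. \tag{1}
$$

**Assumption 2.3.** *For the tilt $c=0$, we have $\|x_0(\varepsilon)-x^0\|=O(\varepsilon)$.*

For analytic data, (1) is automatic by the Łojasiewicz inequality. Assumption 2.3 is necessary for the derivative to exist.

**Definition 2.4.** A proper closed convex function $\Phi$ *defines the derivative problem* if, for every $c$, the limit
$$
\varkappa(c):=\lim\frac{x_c(\varepsilon)-x^0}{\varepsilon}
$$
exists and is the unique minimizer of $\Phi(\varkappa)+c^\top\varkappa$.

In this case $\nabla\Phi^*(-c)=\varkappa(c)$ for all $c$. Hence $\Phi$ is unique up to an additive constant.

**Definition 2.5.** A convex set $C$ has a *$q$-lift* if
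$$
C=\{x:\ \exists w\ \text{ such that }\ a^\top(x,w,1)\ge0\ \ \forall a\in S\}
$$
for a semialgebraic set $S$ with $\dim S\le q$. It has a *mixed $q$-lift* if a linear matrix inequality (LMI) $M(x,w)\succeq0$ may be added to these constraints.

Any finite number of semi-infinite constraints and LMIs can be merged into this form. Both properties pass to linear images. Sets with a mixed $0$-lift are the *spectrahedral shadows*, that is, the semidefinite representable sets. A convex quadratic inequality has a $1$-lift, because
$$
\rho\ge\ell^2\iff\rho-2\sigma\ell+\sigma^2\ge0\quad\forall\sigma\in\mathbb R. \tag{2}
$$

For even $d$, let $P_{p,d}$ be the cone of polynomials of degree at most $d$ that are nonnegative on $\mathbb R^p$. We use the following known facts.

**(F1)** [7] A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on $\mathbb R^p$ is analytic on a dense open set. A bounded semialgebraic function of $\varepsilon$ has a limit. Semialgebraic maps do not increase dimension, and $\dim(\operatorname{cl}S\setminus S)<\dim S$ for nonempty $S$.

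**(F2)** The closed convex hull of a semialgebraic set of dimension at most one is a spectrahedral shadow [8]. The dual cone of a spectrahedral shadow is again one [10]. Consequently, every set with a mixed $1$-lift is a spectrahedral shadow.

**(F3)** [9] For $d\ge6$, the cone $P_{2,d}$ is not a spectrahedral shadow.

**(F4)** [12] Every representation of $P_{1,2k}$ by LMIs with auxiliary variables contains an LMI of size at least $k+1$.

## 3. Main results

### 3.1. An upper bound on the index dimension

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. Then the derivative problem is defined by a strongly convex function $\Phi$ whose epigraph has a $p$-lift.*

**Proof.** Assume that $x^0=0$. For small $\varepsilon$, the function $f_*(\cdot,\varepsilon)$ is $\mu$-strongly convex on a fixed ball $B$ centered at $0$, with $\mu>0$. The minimizer of the tilted objective on $X(\varepsilon)\cap B$ lies within $\varepsilon\|c\|/\mu$ of $x_0(\varepsilon)$. It is therefore interior to $B$, and by convexity it is the unique solution $x_c(\varepsilon)$. Thus $x_c(\varepsilon)=O(\varepsilon)$. If $v_c(\varepsilon)$ denotes the optimal value, then
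$$
f_*(x,\varepsilon)+\varepsilon c^\top x\ge v_c(\varepsilon)+\tfrac\mu2\|x-x_c(\varepsilon)\|^2\quad\forall x\in X(\varepsilon)\cap B. \tag{3}
$$

*Step 1: a polynomial model.* Put $y=(x,\varepsilon)$, and let $\hat f_*$ be the second-order Taylor polynomial of $f_*$ at $0$. For $j\in J^0$, let $g_j$ and $b_j$ be the Taylor polynomials of degree $2\nu+2$ at $t_j^0$ of $f(0,\cdot,0)$ and $\nabla_yf(0,\cdot,0)$. Set
$$
\hat f_j(x,t,\varepsilon)=g_j(t)+b_j(t)^\top y+\tfrac12y^\top\nabla^2_{yy}f(0,t_j^0,0)\,y,
$$
$$
T_j(\varepsilon)=\{t\in T:\ \|t-t_j^0\|\le\varepsilon^{1/(\nu+1)}\}.
$$
The *model problem* is to minimize $\hat f_*+\varepsilon c^\top x$ subject to $\hat f_j\le0$ on $T_j(\varepsilon)$, $j\in J^0$. It is convex in $x$.

For any fixed $R$ and all small $\varepsilon$, the following hold uniformly for $\|x\|\le R\varepsilon$.

- By (1), $f<0$ outside the sets $T_j(\varepsilon)$.
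- We have $f_*-\hat f_*=o(\varepsilon^2)$, and $f-\hat f_j=o(\varepsilon^2)$ on $T_j(\varepsilon)$.
- On $T_j(\varepsilon)$, both $\nabla_xf^\top\bar x$ and $\nabla_x\hat f_j^\top\bar x$ are bounded above by a negative constant. Indeed, convexity gives $\nabla_xf(0,t_j^0,0)^\top\bar x\le f(\bar x,t_j^0,0)<0$.

Hence a point of size $O(\varepsilon)$ that is feasible for one of the two problems becomes feasible for the other after a shift by $\eta\bar x$ with $\eta=o(\varepsilon^2)$. The objective value changes by $o(\varepsilon^2)$.

Choose $R$ with $\|x_c(\varepsilon)\|\le R\varepsilon$. Let $\hat x_c(\varepsilon)$ solve the model problem under the extra constraint $\|x\|\le(R+1)\varepsilon$. Shifting $x_c(\varepsilon)$ shows that this problem is feasible and has value at most $v_c(\varepsilon)+o(\varepsilon^2)$. Shifting $\hat x_c(\varepsilon)$ and applying (3), we obtain
$$
\hat x_c(\varepsilon)=x_c(\varepsilon)+o(\varepsilon). \tag{4}
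$$
So the extra constraint is inactive, and $\hat x_c(\varepsilon)$ is the unique solution to the model problem.

*Step 2: lifts for $\varepsilon>0$.* Let $\hat v(\varepsilon)$ be the value of the model problem for $c=0$. Put
$$
\Phi_\varepsilon(\varkappa)=\varepsilon^{-2}\big(\hat f_*(\varepsilon\varkappa,\varepsilon)-\hat v(\varepsilon)\big)
$$
if $\varepsilon\varkappa$ is feasible for the model, and $\Phi_\varepsilon(\varkappa)=+\infty$ otherwise. These functions are $\mu$-strongly convex. They attain their minimum $0$ at the bounded points $\hat x_0(\varepsilon)/\varepsilon$. Therefore there is a constant $C_1$ such that
$$
\beta\ge0,\qquad \|\varkappa\|^2\le C_1(1+\beta)\qquad\forall(\varkappa,\beta)\in\operatorname{epi}\Phi_\varepsilon. \tag{5}
$$

The parts of $\hat f_*$ and $\hat f_j$ that are quadratic in $x$ are sums of squares of linear forms $\ell_i$, which depend on neither $t$ nor $\varepsilon$. In the inequalities describing $\operatorname{epi}\Phi_\varepsilon$, replace each $\ell_i(\varkappa)^2$ by a new variable $\rho_i$, and require
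$$
\ell_i(\varkappa)^2\le\rho_i\le C_1\|\ell_i\|^2(1+\beta).
$$
By (5), the resulting set $G_\varepsilon$ of points $u=(\varkappa,\beta,\rho)$ projects onto $\operatorname{epi}\Phi_\varepsilon$. On this set, $\|u\|\le C_2(1+\beta)$ for a constant $C_2$. By (2), $G_\varepsilon$ is defined by a family of affine inequalities of dimension at most $p$, and this family is semialgebraic jointly with $\varepsilon$.

*Step 3: the limit.* By Proposition 6.1 (see Appendix), the sets $G_\varepsilon$ converge to a set with a $p$-lift. The variables $\rho$ are bounded whenever $\beta$ is bounded. Hence the projection of the limit set is the limit of the sets $\operatorname{epi}\Phi_\varepsilon$. This limit is the epigraph of a proper closed $\mu$-strongly convex function $\Phi$.

The points $\hat x_c(\varepsilon)/\varepsilon$ are bounded and minimize $\Phi_\varepsilon(\varkappa)+c^\top\varkappa$. By epi-convergence [6, Ch. 7], they converge to the unique minimizer of $\Phi(\varkappa)+c^\top\varkappa$. Relation (4) completes the proof. □

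### 3.2. Realization of semi-infinite constraints

Near an active index, the coefficients of different powers of $t$ act on different scales of $\varepsilon$, whereas the derivative sees only the scale $\varepsilon$. We connect these scales by auxiliary active indices. Each of them splits into two branches that move like a fractional power of $\varepsilon$, and together the two branches enforce a linear equation.

**Theorem 3.2.** *Let $\pi_0,\dots,\pi_l$ be polynomials in $p$ variables. Put $\pi_\zeta=\pi_0+\sum_i\zeta_i\pi_i$, and suppose that*
$$
C=\{\zeta\in\mathbb R^l:\ \pi_\zeta(\tau)\ge0\ \ \forall\tau\in\mathbb R^p\}\ne\varnothing .
$$
*Then there is a problem with polynomial data, a box $T\subset\mathbb R^p$, and variables $x=(z,w,r)$, $z\in\mathbb R^l$, such that:*

*i) Assumptions 2.1–2.3 hold with $x^0=0$, the active gradients are linearly independent, and all Lagrange multipliers equal $1$;*

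*ii) for every $c$ and small $|\varepsilon|$, the number of active indices at $x_c(\varepsilon)$ is bounded by a constant;*

*iii) $\varkappa(c)=(\operatorname{proj}_C(-c_z),0,0)$, where $c_z$ is the $z$-part of $c$. Thus $\Phi(\varkappa)=\frac12\|\varkappa\|^2$ on $\operatorname{dom}\Phi=C\times\{0\}\times\{0\}$.*

**Proof.** *Step 1: the data.* Let $d$ bound the degrees of the $\pi_i$. Let $\alpha(1),\dots,\alpha(J)$ be all exponents of degree at most $d$. Denote by $\ell_j(z,\varepsilon)$ the coefficient of $\tau^{\alpha(j)}$ in $\varepsilon\pi_0+\sum_iz_i\pi_i$. Put
$$
m=d+4,\qquad k_j=2(d+1-|\alpha(j)|),\qquad\Lambda=4m+8.
$$
The numbers $k_j$ are even, and $2\le k_j\le2m-6$. With $w=(w_1,\dots,w_J)$ and $r=(r_0,\dots,r_J)$, define
$$
h_0(x,t,\varepsilon)=-\|t\|^2\sum_{j=1}^Jw_jt^{\alpha(j)}-\|t\|^{2m+2},
$$
$$
h_j(x,t,\varepsilon)=(m+1)\varepsilon t_1^2-t_1^{2m+2}+t_1^{2m-1-k_j}\big(w_j-t_1^{k_j}\ell_j(z,\varepsilon)\big)-\sum_{i=2}^pt_i^2,\qquad 1\le j\le J.
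$$

Let $T=[-1,J+1]\times[-1,1]^{p-1}$ and $t_j^0=(j,0,\dots,0)$ for $0\le j\le J$. Squaring Hermite interpolants, choose polynomials $\chi_j\ge0$ with $\chi_j(t_1)=\delta_{ij}+O(|t_1-i|^\Lambda)$ near each $i=0,\dots,J$. Set
$$
f_*(x,\varepsilon)=\sum_{j=0}^Jr_j+\tfrac12\|x\|^2,
$$
$$
f(x,t,\varepsilon)=\sum_{j=0}^J\chi_j(t_1)\big(h_j(x,t-t_j^0,\varepsilon)-r_j\big)-(1-\|x\|^2)\,\omega(t),
$$
$$
\omega(t)=\prod_{j=0}^J(t_1-j)^D+\sum_{i=2}^pt_i^{D(J+1)}.
$$
Here $D\ge\Lambda$ is even, and $D(J+1)$ exceeds the degree in $t$ of the first sum in $f$. The function $f$ is convex in $x$. Uniformly for bounded $(x,\varepsilon)$,
$$
f(x,t,\varepsilon)=h_j(x,t-t_j^0,\varepsilon)-r_j+O(\|t-t_j^0\|^\Lambda). \tag{6}
$$

*Step 2: the assumptions.* The constraint at any index with $\omega(t)>0$ makes the feasible sets uniformly bounded. The point with $z=0$, $w=0$ and all $r_j=\eta$ is a Slater point for every small $\eta>0$.

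The function $f(0,\cdot,0)$ is nonpositive, vanishes only at the points $t_j^0$, and satisfies (1) with $\nu=2m+2$. Since $f(x,t_j^0,\varepsilon)=-r_j$, every feasible point has $r\ge0$. Hence $x^0=0$ solves the unperturbed problem, the active gradients are distinct negative coordinate vectors, and the multipliers equal $1$. Assumption 2.3 is verified in Step 5.

Comparison with the Slater points shows that $\|x_c(\varepsilon)\|<1$ for small $|\varepsilon|$. On any face of $T$ of positive dimension, the leading form of $f(x_c(\varepsilon),\cdot,\varepsilon)$ is then a negative multiple of $\sum t_i^{D(J+1)}$, where the sum runs over the free coordinates. Its gradient has no zeros at infinity, so Bézout's theorem bounds the number of critical points on the face. Each active index is a vertex or such a critical point. This proves ii).

From now on $\varepsilon>0$ and $s=\varepsilon^{1/(2m)}$. For a point $x$, write $\hat w_j=w_j/s^{k_j}$, and put $b(\varepsilon)=Jm\varepsilon s^2$.

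*Step 3: inequalities at feasible points.* Let $x\in X(\varepsilon)$. Apply (6) at $t=t_j^0\pm(s,0,\dots,0)$. Since $2m-1-k_j$ is odd and $k_j$ is even, we obtain
$$
r_j\ge m\varepsilon s^2+s^{2m-1}|\hat w_j-\ell_j(z,\varepsilon)|-o(\varepsilon^2),\qquad1\le j\le J. \tag{7}
$$
Now apply (6) at $t=s^2\tau$, with $\tau\in\mathbb R^p$ fixed. Since $4+k_j+2|\alpha(j)|=2m-2$, we obtain
$$
r_0\ge-s^{2m-2}\|\tau\|^2\sum_{j=1}^J\hat w_j\tau^{\alpha(j)}-o(\varepsilon^2). \tag{8}
$$

*Step 4: comparison points.* Fix $\zeta\in C$. Take $z=\varepsilon\zeta$ and $\hat w_j=\ell_j(z,\varepsilon)$. Then
$$
\sum_jw_jt^{\alpha(j)}=\varepsilon s^{2d+2}\pi_\zeta(t/s^2)\ge0,
$$
so $h_0\le0$ everywhere. For $j\ge1$, the substitution $t_1=s\xi$ gives
$$
h_j\le\varepsilon s^2\big(m-\Delta(\xi)+\eta_j\varphi_j(\xi)\big),\qquad\eta_j=O(s^{2m-3}),
$$
where
$$
\Delta(\xi)=\xi^{2m+2}-(m+1)\xi^2+m,\qquad\varphi_j(\xi)=\xi^{2m-1-k_j}(1-\xi^{k_j}).
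$$
The polynomial $\Delta$ is nonnegative, and its only real zeros are the double zeros $\pm1$. The polynomial $\varphi_j$ vanishes at $\pm1$ and has lower degree. So, for some constant $K$, we have $|\varphi_j|\le K\sqrt\Delta$ for $|\xi|\le2$ and $|\varphi_j|\le K\Delta$ for $|\xi|\ge2$. It follows that $-\Delta+\eta_j\varphi_j\le K^2\eta_j^2$ for small $\varepsilon$, and therefore
$$
h_j\le m\varepsilon s^2+O(\varepsilon s^{4m-4})=m\varepsilon s^2+o(\varepsilon^2).
$$

Within distance $\varepsilon^{1/(2m+3)}$ of $t_j^0$, the remainder in (6) is $o(\varepsilon^2)$. At all other indices, (1) gives $f<0$ whenever $x=O(\varepsilon)$. Hence our point becomes feasible with suitable $r_0=o(\varepsilon^2)$ and $r_j=m\varepsilon s^2+o(\varepsilon^2)$, $j\ge1$. Since $w$ and $r$ are $o(\varepsilon)$, the optimal value satisfies
$$
v_c(\varepsilon)\le b(\varepsilon)+\varepsilon^2\big(\tfrac12\|\zeta\|^2+c_z^\top\zeta+o(1)\big)\qquad\forall\zeta\in C. \tag{9}
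$$

*Step 5: the derivative.* Let $x=x_c(\varepsilon)$. From (7) and $r_0\ge0$ we get $\sum_jr_j\ge b(\varepsilon)-o(\varepsilon^2)$. Then (9) gives first $x=O(\varepsilon)$, which proves Assumption 2.3, and next $\sum_jr_j\le b(\varepsilon)+O(\varepsilon^2)$. Using (7) again, we find that
$$
r_0=O(\varepsilon^2),\qquad r=o(\varepsilon),\qquad\hat w_j=\ell_j(z,\varepsilon)+O(\varepsilon s),\qquad w=o(\varepsilon).
$$
Divide (8) by $\varepsilon s^{2m-2}$. Since $\varepsilon/s^{2m-2}\to0$, every limit point $\bar\zeta$ of $z/\varepsilon$ satisfies $\|\tau\|^2\pi_{\bar\zeta}(\tau)\ge0$ for all $\tau$. Thus $\bar\zeta\in C$. Moreover,
$$
v_c(\varepsilon)\ge b(\varepsilon)+\tfrac12\|z\|^2+\varepsilon c_z^\top z-o(\varepsilon^2).
$$
Comparing this with (9), we see that $\bar\zeta$ minimizes $\frac12\|\zeta\|^2+c_z^\top\zeta$ over $C$. This proves iii). □

### 3.3. A lower bound on the index dimension

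**Theorem 3.3.** *Let $d$ be even.*

*i) For $p\ge1$ and $d\ge2$, the cone $P_{p,d}$ has no $(p-1)$-lift.*

*ii) For $p\ge2$ and $d\ge8$, the cone $P_{p,d}$ has no mixed $(p-1)$-lift.*

**Proof.** For $p=2$, statement ii) follows from (F2) and (F3). For the other cases, suppose that $P_{p,d}$ has a mixed $(p-1)$-lift with data $S$ and $M$. In statement i) the LMI is absent. We identify a polynomial $x(\tau)$ with its coefficient vector $x$.

*Step 1: a factorization.* Homogenize the lift, and consider the closed cone
$$
G=\{u=(x,w,\theta):\ \theta\ge0,\ \ a^\top u\ge0\ \ \forall a\in S,\ \ M(u)\succeq0\}.
$$
Let $V$ be its linear span, and let $u^*$ be a relative interior point of $G$. Restrict the functionals $a\in S$ and $\theta$ to $V$, discard those that vanish, normalize the others, and take the closure. This gives a compact semialgebraic set $\Sigma\subset V^*$ with $\dim\Sigma\le p-1$.

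For $u\in V$ and small $\eta>0$, we have $M(u^*\pm\eta u)\succeq0$. Hence $M(u)$ annihilates $N=\ker M(u^*)$. Within $V$, the cone $G$ is therefore defined by the functionals in $\Sigma$ together with the functionals $u\mapsto v^\top M(u)v$, where $v\perp N$ and $\|v\|=1$. These functionals form a compact set, and all of them are positive at $u^*$. So their conic hull is closed and equals the dual cone of $G$ in $V^*$.

For each $\tau\in\mathbb R^p$, the functional $u\mapsto x(\tau)$ is nonnegative on $G$, because the points with $\theta>0$ are dense in $G$. Carathéodory's theorem and (F1) give finitely many semialgebraic maps $\lambda_i\ge0$, $\sigma_i:\mathbb R^p\to\Sigma$ and $v_i$ such that
$$
x(\tau)=\sum_i\lambda_i(\tau)\langle\sigma_i(\tau),u\rangle+\sum_iv_i(\tau)^\top M(u)v_i(\tau)\qquad\forall u\in V. \tag{10}
$$
On some open ball $U$ all these maps are analytic, each $\sigma_i$ has constant rank, and each $\lambda_i$ is either positive or identically zero. Drop the terms with $\lambda_i\equiv0$.

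*Step 2: the semi-infinite terms can be made to vanish.* Fix $\tau^0\in U$. Since $\dim\Sigma<p$, the differential of each $\sigma_i$ at $\tau^0$ has a nonzero kernel vector $e_i$. Choose a hyperplane $H$ through $\tau^0$ that is parallel to none of the $e_i$. Affine changes of $\tau$ preserve $P_{p,d}$, so we may assume that $\tau^0=0$ and $H=\{\tau_1=0\}$.

By the constant rank theorem, near $0$ each $\sigma_i$ is a submersion followed by an embedding. Since $\mathbb R^p=H\oplus\mathbb Re_i$, the restriction of this submersion to $H$ is still a submersion at $0$. Hence there is a neighborhood $U'\subset U$ of $0$ with
$$
\sigma_i(U')\subset\sigma_i(H\cap U)\quad\text{for all }i. \tag{11}
$$

Let $g\in P_{p,d-2}$ and $x=\tau_1^2g$. Choose $w$ with $u=(x,w,1)\in G$. Every term on the right of (10) is nonnegative, and $x$ vanishes on $H$. So $\langle\sigma_i(\tau),u\rangle=0$ for $\tau\in H\cap U$. By (11), the same holds for all $\tau\in U'$. Therefore
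$$
\tau_1^2g(\tau)=\sum_iv_i(\tau)^\top M(u)v_i(\tau)\qquad\forall\tau\in U'. \tag{12}
$$

*Step 3: the contradiction.* In statement i), the right-hand side of (12) is zero, which is impossible for $g=1$. In statement ii) with $p\ge3$, take the Motzkin form
$$
g=\tau_1^4\tau_2^2+\tau_1^2\tau_2^4+\tau_3^6-3\tau_1^2\tau_2^2\tau_3^2 ,
$$
which is nonnegative but is not a sum of squares of polynomials. Since $M(u)\succeq0$, equality (12) writes $\tau_1^2g$ as a sum of squares of functions analytic near $0$. Taking the terms of lowest order, we write it as a sum of squares of quartic forms. Each of these forms vanishes on $H$, so it is divisible by $\tau_1$. Then $g$ is a sum of squares of polynomials, a contradiction. □

## 4. Sharpness of Theorem 3.1

**Corollary 4.1.** *Consider all problems that satisfy Assumptions 2.1–2.3 and have $T\subset\mathbb R^p$.*

*i) If $p=1$, then $\operatorname{epi}\Phi$ is always a spectrahedral shadow. No fixed bound on the size of the LMIs suffices for all such problems.*

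*ii) If $p\ge2$, there is a problem with polynomial data for which $\operatorname{epi}\Phi$ has no mixed $(p-1)$-lift. In particular, it is not a spectrahedral shadow.*

*iii) For $q\ge1$ and even $d\ge2$, the cone $P_{q,d}$ is a linear image of $\operatorname{dom}\Phi$ for some such problem if and only if $q\le p$.*

**Proof.** The first claim in i) follows from Theorem 3.1 and (F2). The set $\operatorname{dom}\Phi$ is a projection of $\operatorname{epi}\Phi$. So the second claim follows from Theorem 3.2 with $C=P_{1,2k}$ and (F4).

For ii), apply Theorem 3.2 with $C=P_{p,8}$, and then Theorem 3.3 ii).

In iii), the cone $P_{q,d}$ with $q\le p$ is realized by Theorem 3.2. For $q>p$ it has no $p$-lift by Theorem 3.3 i), so Theorem 3.1 excludes it. □

The cone $P_{q,2}$ is linearly isomorphic to the positive semidefinite cone of order $q+1$. Thus the derivative can be the projection onto the positive semidefinite cone of order $p+1$, but never onto that of order $p+2$.

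Theorem 3.2 uses many active indices. With only one, we lose one dimension.

**Proposition 4.2.** *For $p\ge2$ and even $d\ge2$, there is a problem with polynomial data that satisfies Assumptions 2.1–2.3 and has a single active index at $x^0$, for which $\operatorname{dom}\Phi$ is linearly isomorphic to $P_{p-1,d}$. For $p\ge3$ and $d\ge8$, its derivative problem is not a semidefinite program.*

**Proof.** Let $z$ range over the forms of degree $d$ in $p$ variables. Put $x=(z,r)$, $T=[-1,1]^p$, and
$$
f_*=r+\tfrac12\|x\|^2,\qquad f=-z(t)-r-(1-\|x\|^2)\sum_it_i^{2d+2}.
$$
As in Step 2 of Theorem 3.2, Assumptions 2.1 and 2.2 hold with $x^0=0$ and $T_a=\{0\}$, and feasible points have $r\ge0$.

For every nonnegative form $\zeta$, the point $(\varepsilon\zeta,0)$ is feasible when $\varepsilon$ is small. Hence the solution satisfies $x=O(\varepsilon)$ and $r=O(\varepsilon^2)$. The constraint at $t=\varepsilon^{1/(d+1)}\tau$ gives $z(\tau)/\varepsilon\ge-o(1)$. Comparing objective values as in Step 5 of Theorem 3.2, we find that $z/\varepsilon$ tends to the projection of $-c_z$ onto the cone of nonnegative forms. This cone is isomorphic to $P_{p-1,d}$. The last claim follows from Theorem 3.3 ii). □

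For a single active index, we have not determined whether the sharp index dimension is $p-1$ or $p$.

## 5. Comparison with known results

The closest result is Theorem 3.6 of [1]. It states that the derivative minimizes, over a polyhedron $\mathcal X^*$, the function
$$
F(\varkappa)=\Omega_0(\varkappa)+\max_{y\in Y^0}\sum_jy_j\Big(\bar\Omega_j(\varkappa)+\sup_{\tau\in K(j)}\big\{\tfrac12\tau^\top D_j\tau+d_j(\varkappa)^\top\tau\big\}\Big).
$$
Here $\Omega_0$ and $\bar\Omega_j$ are convex quadratic functions, the maps $d_j$ are affine, and $Y^0$ is a polytope of nonnegative multipliers. Each $K(j)$ is a polyhedral cone on which $\tau^\top D_j\tau\le0$.

A tilt adds $c^\top\varkappa$ to $F$. So, if that theorem applies for every $c$, then $\Phi$ equals $F$ restricted to $\mathcal X^*$, up to a constant. Although the cones $K(j)$ may have dimension $p$, this problem is of a much simpler type than those in Corollary 4.1.

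**Proposition 5.1.** *The epigraph of $F$ over $\mathcal X^*$ is a projection of a set defined by finitely many convex quadratic inequalities. In particular, it is second-order cone representable and has a $1$-lift.*

**Proof.** The maximum over $Y^0$ is attained at a vertex, so it suffices to treat each supremum. Parametrizing $K(j)$ by its generators, we write it as
$$
\sup_{\lambda\ge0}\{g^\top\lambda-\tfrac12\lambda^\top Q\lambda\},
$$
where $Q$ is copositive and $g$ is affine in $\varkappa$. By [16], either the supremum is attained at some $\lambda$, or there is $\lambda\ge0$ with $\lambda^\top Q\lambda=0$ and $g^\top\lambda>0$. In both cases, the second-order necessary condition shows that the principal submatrix $Q_I$ on the support $I$ of $\lambda$ is positive semidefinite.

Hence the supremum is the largest of the suprema over those faces $I$ for which $Q_I=L_I^\top L_I$ for some matrix $L_I$. By quadratic programming duality, each of these equals $\min\{\frac12\|u\|^2:\ L_I^\top u\ge g_I\}$, with $\min\varnothing=+\infty$. □

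The problems of Theorem 3.2 satisfy the hypotheses of [1, Theorem 3.6], except for the existence of finite derivatives of the active indices (formula (10) of [1]). Assumption 3.2 of [1] is vacuous for them, since the multipliers are unique and positive. So without this one hypothesis, the function $F$ cannot be replaced by any other second-order cone representable function, even for $p=1$. For $p\ge2$, it cannot be replaced by a semidefinite representable one.

Describing solution derivatives through epi-limits is standard [6], and semialgebraic geometry has been used for generic sensitivity results, for instance in [17]. The dimension bound for limits of semialgebraic families is also classical [18]. What Theorem 3.1 adds is that the index dimension of a lift survives the limit, even when the sets flatten and the constraint normals cancel.

Theorem 3.3 builds on the theory of lifts. The factorization (10) follows the idea of [14]. Passing to analytic selections and terms of lowest order is Scheiderer's method [9], also used in [15]. The new step is (11), which removes all constraints of lower index dimension at once.

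Statement i) of Theorem 3.3 contains the results of Fawzi [11] and Averkov [12] that a positive semidefinite cone cannot be represented by smaller ones. The obstructions in [12; 13] require a bound on the matrix size or on the length of chains of faces, whereas Theorem 3.3 allows semi-infinite constraints of any degree. For $p\ge3$ and $d\ge8$, statement ii) strengthens the theorem of [9] that $P_{p,d}$ is not a spectrahedral shadow. The case $p=2$ rests on [8; 9].

## 6. Appendix

**Proposition 6.1.** *For small $\varepsilon>0$, let*
$$
G_\varepsilon=\{u\in\mathbb R^N:\ a^\top(u,1)\ge0\ \ \forall a\in S_\varepsilon\}\ne\varnothing,
$$
*where $\{(a,\varepsilon):a\in S_\varepsilon\}$ is semialgebraic and $\dim S_\varepsilon\le p$. Suppose that a linear function $\beta$ and a constant $C$ satisfy $\beta(u)\ge0$ and $\|u\|\le C(1+\beta(u))$ on every $G_\varepsilon$. Then the sets $G_\varepsilon$ converge, in the Painlevé–Kuratowski sense, to a set with a $p$-lift.*

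**Proof.** Put
$$
K_\varepsilon=\{(u,\theta):\ \theta\ge0,\ \ \theta+\beta(u)=1,\ \ a^\top(u,\theta)\ge0\ \ \forall a\in S_\varepsilon\}.
$$
The map $u\mapsto(u,1)/(1+\beta(u))$ takes $G_\varepsilon$ onto $K_\varepsilon\cap\{\theta>0\}$, which is dense in $K_\varepsilon$. So the sets $K_\varepsilon$ are compact, convex and uniformly bounded. For small $\varepsilon$, their dimension is a constant $k\le N$.

If $k=0$, the sets $K_\varepsilon$ are points and converge by (F1). Otherwise, let $B$ be the unit ball of $\mathbb R^k$. By John's ellipsoid theorem and (F1), there are points $o_\varepsilon$ and injective linear maps $L_\varepsilon$, both semialgebraic in $\varepsilon$, such that
$$
K_\varepsilon=o_\varepsilon+L_\varepsilon K'_\varepsilon,\qquad B\subset K'_\varepsilon\subset kB.
$$
Both $o_\varepsilon$ and $L_\varepsilon$ are bounded, so they have limits $o_0$ and $L_0$.

Every inequality defining $K_\varepsilon$ pulls back to an inequality $b^\top y\le\delta$ on $\mathbb R^k$. Since $B\subset K'_\varepsilon$, we have $\delta\ge\|b\|$. Discard the inequalities with $\delta=0$, and divide the others by $\delta$. Then
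$$
K'_\varepsilon=\{y:\ a^\top y\le1\ \ \forall a\in S'_\varepsilon\},
$$
where $S'_\varepsilon\subset B$ is a semialgebraic family of dimension at most $p$.

The set $W=\{(a,\varepsilon):\varepsilon>0,\ a\in S'_\varepsilon\}$ has dimension at most $p+1$. So, by (F1), the compact set $S'_0=\{a:(a,0)\in\operatorname{cl}W\}$ has dimension at most $p$. For each $a$, the function $\varepsilon\mapsto\operatorname{dist}(a,S'_\varepsilon)$ is semialgebraic and hence has a limit. Therefore $S'_\varepsilon\to S'_0$ in the Hausdorff distance.

The gauge of $K'_\varepsilon$ is the support function of $S'_\varepsilon$, and all the bodies $K'_\varepsilon$ lie between $B$ and $kB$. It follows that
$$
K'_\varepsilon\to K'_0=\{y:\ a^\top y\le1\ \ \forall a\in S'_0\},\qquad K_\varepsilon\to K_0=o_0+L_0K'_0 .
$$
The same conclusion holds for $k=0$, with $K_0=\{o_0\}$ and no variables $y$.

The map $u\mapsto(u,1)/(1+\beta(u))$ is a homeomorphism of $\{\beta>-1\}$ onto $\{\theta>0,\ \theta+\beta=1\}$. Hence $G_\varepsilon$ converges to $\{u:(u,1)\in\mathbb R_+K_0\}$. Since $K'_0$ is bounded, this set equals
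$$
\{u:\ \exists\,y,\ \lambda\ge0\ \text{ such that }\ (u,1)=\lambda o_0+L_0y,\ \ a^\top y\le\lambda\ \ \forall a\in S'_0\},
$$
which is a $p$-lift. □

## References

1. Kostyukova O. I., Tchemisova T. V. Parametric semi-infinite programming problems: properties of solution functions. *Proceedings of the Institute of Mathematics of the NAS of Belarus*, 2026, vol. 34, no. 1s, pp. 32–49.
2. Bonnans J. F., Shapiro A. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
3. Dempe S. Directional differentiability of optimal solutions under Slater's condition. *Mathematical Programming*, 1993, vol. 59, pp. 49–69.
4. Kawasaki H. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Mathematical Programming*, 1988, vol. 41, pp. 73–96.
5. Cominetti R., Penot J.-P. Tangent sets of order one and two to the positive cones of some functional spaces. *Applied Mathematics and Optimization*, 1997, vol. 36, pp. 291–312.
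6. Rockafellar R. T., Wets R. J.-B. *Variational Analysis*. Springer, 1998.
7. Bochnak J., Coste M., Roy M.-F. *Real Algebraic Geometry*. Springer, 1998.
8. Scheiderer C. Semidefinite representation for convex hulls of real algebraic curves. *SIAM Journal on Applied Algebra and Geometry*, 2018, vol. 2, pp. 1–25.
9. Scheiderer C. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2018, vol. 2, pp. 26–44.
10. Gouveia J., Netzer T. Positive polynomials and projections of spectrahedra. *SIAM Journal on Optimization*, 2011, vol. 21, pp. 960–976.
11. Fawzi H. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 2019, vol. 175, pp. 109–118.
12. Averkov G. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, 2019, vol. 3, pp. 128–151.
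13. Saunderson J. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 2020, vol. 30, pp. 1033–1047.
14. Gouveia J., Parrilo P. A., Thomas R. R. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013, vol. 38, pp. 248–264.
15. Fawzi H. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Communications in Mathematical Physics*, 2021, vol. 386, pp. 1319–1335.
16. Eaves B. C. On quadratic programming. *Management Science*, 1971, vol. 17, pp. 698–711.
17. Drusvyatskiy D., Ioffe A. D., Lewis A. S. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 2016, vol. 26, pp. 513–534.
18. Bröcker L. Families of semialgebraic sets and limits. *Real Algebraic Geometry (Rennes, 1991)*, Lecture Notes in Mathematics, vol. 1524. Springer, 1992, pp. 145–162.
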